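# Convolutions Suffice Without Symmetry

Claude

*Autonomous unpublished manuscript*

### Deep Linear Coordinate Independent CNNs Approximate Small Invariant Kernel Fields on Every Closed Manifold

**Abstract.** On a homogeneous space, every equivariant linear layer is a convolution. On a general Riemannian manifold this fails: isometry equivariance allows a different kernel on every orbit, while a coordinate independent convolution shares one kernel everywhere. We prove that depth closes this gap for small kernels, on every closed manifold of dimension at least two with Levi-Civita transport. Take a smooth, compactly supported kernel field that is invariant under the isometries of the universal cover, and shrink its kernels. In this limit, the resulting layer is approximated with arbitrarily small relative mean square error on white noise by a *linear* stack of weight sharing convolutions, without positional encodings or curvature inputs. On simply connected manifolds, these are exactly the kernel fields that can be approximated. For generic metrics, all of them can. The proof rests on a rigidity theorem: the transport of almost any covector of the frame bundle determines the framed universal cover. As a second consequence, the spectra of all self-adjoint coordinate independent convolutions determine a closed connected manifold's universal cover up to isometry.

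## 1 Introduction

Convolutional weight sharing is usually justified by symmetry. If a group acts transitively on the underlying space, then the equivariant linear layers are exactly the convolutions with steerable kernels [2, 3, 4].

Weiler, Forré, Verlinde and Welling [1] defined convolutions on arbitrary Riemannian manifolds $M$ with a $G$-structure $GM$. They compared these *$GM$-convolutions* with *kernel field transforms*, which may apply a different kernel at each point. Such a transform is isometry equivariant if and only if its kernel field is isometry invariant. The strength of this constraint depends on the manifold:

- on the *sphere* there is one orbit, and the transform is a convolution;
- on a *surface of revolution*, each circle of latitude may have its own kernel;
- on an *asymmetric manifold* there is no constraint.

Weight sharing is thus an additional assumption on most manifolds, which [1] supports by Occam's razor. This leaves a basic question open:

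> *Which equivariant linear layers are lost by sharing weights over a non-homogeneous manifold?*

A single convolution misses almost all of them. On Euclidean space, linear depth would not help, since convolutions compose to a convolution. On a curved manifold they need not do so. Our main result, Theorem 3.2, shows that the compositions make up for all of the missing position dependence:

> *On every closed manifold, deep linear coordinate independent CNNs asymptotically realize every kernel field that is invariant under the isometries of the universal cover.*

Here $d=\dim M\ge2$ and features are transported by the Levi-Civita connection. "Asymptotically" refers to the relative Hilbert–Schmidt error as the target kernels shrink. Some such qualification is necessary, as Section 3.2 explains. The metric is an arbitrary smooth one, with no genericity or analyticity assumption. For simply connected manifolds the converse holds too, so that the linear characterization known from homogeneous spaces extends, in this asymptotic form, to all of them.

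The same theorem shows that convolutions can hear the shape of a manifold. The Laplace spectrum does not determine a simply connected closed manifold [10, 11]. The spectra of its $GM$-convolutions do (Theorem 7.1), although their kernels contain no information on the geometry.

**Outline.** Section 2 explains the ideas informally. Part I states the main theorem, and Part II proves it and derives the spectral consequence. Part III discusses related work. The longest algebraic proof is given in Appendix A.

## 2 Overview and intuition

Consider a surface. Covariant derivatives are limits of convolutions. On vector fields, the commutator of two of them is a quarter turn multiplied by the Gaussian curvature $\kappa$. A gradient, this commutator, a further quarter turn and a divergence therefore compose, up to sign, to $f\mapsto\operatorname{div}(\kappa\nabla f)$. All weights are shared, yet the operator depends on the position.

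In higher dimensions there is no such direct access to the curvature tensor $R$. We ask instead what a linear network can measure about a rapidly oscillating input. It can move a reference frame along a broken geodesic, with the segments specified relative to the frame, and record the frequency of the transported signal.

This frequency is a covector on the frame bundle. It has a horizontal part $b$ and a vertical part $a\in\mathfrak{so}(d)$. Its evolution involves only the contraction $Ra$, which is far from determining $R$. Our central result is that the missing information can nonetheless be recovered:

> *Outside a set of measure zero, the transported frequencies determine the initial frame up to an isometry of the universal cover.*

The mechanism is that a small loop in the plane of $a$ can be closed up exactly, because $Ra$ is known. Running through this loop changes the covector without moving the frame. Section 4 shows that the covectors obtained in this way suffice to determine $R$.

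Given this result, the Fourier transform of an invariant kernel field is almost everywhere a function of transported frequencies. Linear networks realize all polynomials in those frequencies, and the approximation theorem follows.

# Part I: Linear coordinate independent CNNs

## 3 Kernel fields and linear networks

### 3.1 Feature fields and kernel fields on the frame bundle

Let $M$ be a closed smooth Riemannian manifold of dimension $d\ge2$, not necessarily connected. An orthonormal frame is an isometry $u:\mathbb R^d\to T_pM$. Let $G\le\mathrm O(d)$ be closed, and let $GM\subseteq\mathrm OM$ be a $G$-structure that is preserved by Levi-Civita transport. One may always take $G=\mathrm O(d)$. The Riemannian volume and the normalized Haar measure define a measure $du$ on $GM$.

A feature field of type $\rho:G\to\mathrm O(c)$ is a function $f:GM\to\mathbb R^c$ with $f(ug)=\rho(g)^{-1}f(u)$. For $v\in\mathbb R^d$, let $E_vu$ be the parallel transport of $u$ along $t\mapsto\exp(t\,uv)$, $0\le t\le1$. The map $E_v$ is the time one flow of the standard horizontal vector field $B_v$. It preserves $GM$ and $du$.

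A *kernel field* is a smooth, compactly supported map $\mathcal K:GM\times\mathbb R^d\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ with
$$\mathcal K(ug,g^{-1}v)=\rho_{\rm out}(g)^{-1}\,\mathcal K(u,v)\,\rho_{\rm in}(g).$$
Its *kernel field transform at scale $h$* is
$$[\mathscr T_{\mathcal K,h}f](u)=\int_{\mathbb R^d}\mathcal K(u,v)\,f(E_{hv}u)\,dv .$$

If $\mathcal K(u,v)=K(v)$ is independent of $u$, then $K$ is a $G$-steerable kernel, and the transform at $h=1$ is the $GM$-convolution $K\star$ of [1].

Fix any $r>0$ below the injectivity radius. A *linear network* of depth $L$ is a composition of $L$ convolutions, with arbitrary finite-dimensional hidden field types and with kernels supported in $\{|v|<r\}$. Networks with the same depth, input type and output type form a vector space, since hidden types can be stacked.

### 3.2 The approximation theorem

Let $\widetilde M$ be the disjoint union of the universal covers of the components of $M$. Let $\widehat M$ denote either $M$ or $\widetilde M$, and let $\mathrm{Isom}_{G\widehat M}$ be its group of $G$-structure preserving isometries. Kernel fields lift to $\widehat M$, and networks act on $\widehat M$.

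All operators below commute with deck transformations and have the form $[Qf](u)=\int q(u,u')f(u')\,du'$. Here $q$ is smooth, has bounded range and satisfies $q(u,u'g)=q(u,u')\rho_{\rm in}(g)$. We set
$$\|Q\|^2_{\widehat M}=\int_{GM}\int_{G\widehat M}|q(u,u')|^2\,du'\,du ,$$
using any lift of $u$. This is the expected energy, over one copy of $M$, of the response to white noise on $\widehat M$. For $\widehat M=M$ it is the squared Hilbert–Schmidt norm.

**Definition 3.1 (Asymptotically convolutional kernel field).** A kernel field $\mathcal K$ is *asymptotically convolutional on $\widehat M$* if, for every $\varepsilon>0$, there is a depth $L\ge2$ with the following property. For all sufficiently small $h$, some linear network $\mathcal N_h$ of depth $L$ satisfies
$$\|\mathcal N_h-\mathscr T_{\mathcal K,h}\|_{\widehat M}\le\varepsilon\,\|\mathscr T_{\mathcal K,h}\|_{\widehat M}.$$
The weights and hidden types may depend on $h$.

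**Theorem 3.2 (Invariant kernel fields are asymptotically convolutional).** *Let $M$ and $GM$ be as in Section 3.1, and let $\mathcal K$ be a kernel field of arbitrary type.*

1. *If $\mathcal K$ is $\mathrm{Isom}_{G\widetilde M}$-invariant, then it is asymptotically convolutional on $M$ and on $\widetilde M$.*
2. *If $\mathcal K$ is asymptotically convolutional on $\widehat M$, then it is $\mathrm{Isom}_{G\widehat M}$-invariant.*

The proof is given in Section 6. With the error measured on $\widetilde M$, the theorem is an exact characterization for every $M$. We note three special cases.

- *Simply connected manifolds.* A kernel field is asymptotically convolutional if and only if it is $\mathrm{Isom}_{GM}$-invariant.
- *Generic metrics.* Generically, no two distinct points have isometric neighborhoods [18]. Then $\widetilde M$ has no isometries besides deck transformations, and *every* kernel field is asymptotically convolutional.
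- *Several manifolds.* If the components of $M$ have pairwise non-isometric universal covers, one set of weights approximates independently chosen invariant kernel fields on all of them.

The limit $h\to0$ cannot be dropped, and the norm cannot be replaced by the operator norm. Indeed, linear networks map constant scalar fields to constants, whereas $\mathscr T_{\mathcal K,h}1=\int\mathcal K(\cdot,v)\,dv$ may be any smooth invariant function.

# Part II: Theory of frequency transport

Equip $V:=\mathfrak{so}(d)\cong\Lambda^2\mathbb R^d$ with its standard invariant inner product. For $x\in V$, let $x^*$ be the corresponding vertical vector field on $\mathrm OM$. The structure equations [5] are
$$[x^*,y^*]=[x,y]^*,\qquad[x^*,B_v]=B_{xv},\qquad[B_v,B_z]_u=\big(R_u(v\wedge z)\big)^*_u. \tag{1}$$
Up to a sign convention, $R_u:V\to V$ is the Riemann tensor in the frame $u$. It is an *algebraic curvature tensor*, that is, it is symmetric and satisfies the first Bianchi identity. It transforms by $R_{ug}=R_u^g$, where $R^g:=\mathrm{Ad}_g^{-1}R\,\mathrm{Ad}_g$.

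If a covector $\xi_t$ is carried along by the flow of a vector field $Z$, then
$$\tfrac{d}{dt}\,\xi_t(X)=\xi_t([Z,X]) \tag{2}$$
for every vector field $X$.

## 4 Curvature from a single covector

This section works in one fiber of the frame bundle. Section 4.1 defines when a vertical covector is generic, and Section 4.2 shows that a generic covector determines the curvature tensor.

### 4.1 Generic covectors

Let $R$ be an algebraic curvature tensor. Write $x\cdot R=[\mathrm{ad}_x,R]$, and let $\mathfrak h=\{x\in V:x\cdot R=0\}$ be the symmetry algebra of $R$. Define a symmetric product on $V$ by
$$T(y,z)=[Ry,z]+[Rz,y],\qquad\text{so that}\qquad\langle T(y,z),x\rangle=\langle(x\cdot R)y,z\rangle. \tag{3}$$

Let $\mathfrak k\subseteq\mathfrak{gl}(V)$ be the Lie algebra generated by the maps $T_y=T(y,\cdot)$. It acts on symmetric products $\tau$ by
$$(k\cdot\tau)(y,z)=k\,\tau(y,z)-\tau(ky,z)-\tau(y,kz).$$
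Let $\mathcal P$ be the $\mathfrak k$-module generated by $T$. A subspace $N\subseteq V$ is *$\mathcal P$-closed* if $\tau(N,N)\subseteq N$ for all $\tau\in\mathcal P$.

**Definition 4.1 (Generic element).** An element $a\in V$ is *generic for $R$* if:

- **(G1)** every $\mathcal P$-closed subspace that contains $a$ contains $\mathfrak h^\perp$;
- **(G2)** $T_a\ne0$ on every irreducible subquotient of $V$ on which $\mathfrak k$ acts non-trivially;
- **(G3)** $a$ is orthogonal neither to a simple ideal of $\mathfrak h$ nor to a rank two element of the center of $\mathfrak h$.

**Proposition 4.2 (Almost all elements are generic).** *For every $R$, the non-generic elements lie in a finite union of proper subspaces of $V$. The set of pairs $(R,a)$ with $a$ generic for $R$ is semialgebraic.*

*Proof:* See Appendix A. □

### 4.2 Rigidity in a fiber

Identify the fiber through $u$ with $\mathrm O(d)$ by $g\mapsto ug$, and write vector fields on $\mathrm O(d)$ as $V$-valued functions by left translation. By (1), the fiber carries the analytic vector fields
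$$x^*:g\mapsto x\qquad\text{and}\qquad Y_y:g\mapsto R^gy\qquad(x,y\in V),$$
where $R=R_u$. Each formal Lie polynomial $X$ in the symbols $x^*,Y_y$ thus defines a vector field $X^R$, and $X^R(g)=X^{R^g}(e)$.

For two algebraic curvature tensors, the covectors that do not distinguish them form the subspace
$$N(R_1,R_2)=\{a\in V:\langle a,X^{R_1}(e)\rangle=\langle a,X^{R_2}(e)\rangle\text{ for all }X\}.$$
We write $D=R_1-R_2$, and we mark the objects of Section 4.1 with an index $1$ or $2$.

**Lemma 4.3 (Closing loops).** *The subspace $N=N(R_1,R_2)$ lies in $\ker D$. It is $\mathcal P_1$-closed and $\mathcal P_2$-closed.*

*Proof:* Taking $X=Y_y$ gives $N\perp\operatorname{im}D$, which is the first claim. By symmetry it suffices to treat $\mathcal P_1$. Write $T$ for the product of $R_1$.

Let $Z=Y_y-(R_1y)^*$, and let $\phi^i_t$ be the flow of $Z^{R_i}$. For $a\in N$, let $\xi^i_t$ be the image under $\phi_t^i$ of the covector $\langle a,\cdot\rangle$ at $e$. The two functions $t\mapsto\xi^i_t(X^{R_i})$ are real analytic. By (2) they have the same Taylor series at $0$, so they agree for all $t$.

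The field $Z^{R_1}$ vanishes at $e$, and $[Z^{R_1},x^*](e)=(x\cdot R_1)y$. By (2) and (3), $\xi^1_t$ is therefore the covector $e^{tT_y}a$ at $e$. Taking $X=x^*$ shows that $\xi_t^2$ has the same components, at the point $g_t=\phi^2_t(e)$. Since the flows are reversible, we obtain
$$e^{tT_y}N(R_1,R_2)=N(R_1,R_2^{g_t}). \tag{4}$$

If $y\in N$, then $Z^{R_2}(e)=-Dy=0$, so $g_t=e$. Differentiating (4) gives $T(N,N)\subseteq N$. This holds for every $R_2$.

By (4), it then holds for $\gamma N$ as well, where $\gamma$ is any element of the group generated by all $e^{tT_y}$. Hence $N$ is closed under every product in the orbit of $T$ under this group. The span of that orbit is a $\mathfrak k_1$-module, so it contains $\mathcal P_1$. □

**Theorem 4.4 (A generic covector determines the curvature).** *If $N(R_1,R_2)$ contains an element $a$ that is generic for both $R_1$ and $R_2$, then $R_1=R_2$.*

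*Proof:* By Lemma 4.3 and (G1), $\ker D$ contains $a$, $\mathfrak h_1^\perp$ and $\mathfrak h_2^\perp$. Thus $\mathfrak d=\operatorname{im}D$ is orthogonal to $a$ and lies in $\mathfrak h_1\cap\mathfrak h_2$.

Let $T$ again be the product of $R_1$. By (3), for $x\in\mathfrak h_2$,
$$T_y^\top x=(x\cdot R_1)y=(x\cdot D)y=[x,Dy]-D[x,y].$$
So $T_y^\top$ preserves $\mathfrak h_2$, annihilates $\mathfrak d\subseteq\mathfrak h_1$, and acts on $\mathfrak h_2/\mathfrak d$ as $-\mathrm{ad}_{Dy}$.

The space $\mathfrak h_2/\mathfrak d$ is dual to the subquotient $\mathfrak d^\perp/\mathfrak h_2^\perp$ of the $\mathfrak k_1$-module $V$. Since $Da=0$, the map $T_a$ vanishes on this subquotient. By (G2) for $R_1$, all its composition factors are trivial. Each $\mathrm{ad}_{Dy}$ is therefore nilpotent on $\mathfrak h_2/\mathfrak d$. It is also skew-symmetric, so it vanishes there. This shows that $\mathfrak d$ is an ideal of $\mathfrak h_2$.

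By (G3) for $R_2$, the ideal $\mathfrak d$ contains no simple ideal, so it is central. In a suitable orthonormal basis it lies in the span of the elements $t_i=e_{2i-1}\wedge e_{2i}$. Write $D=\sum c_{ij}\,t_i\otimes t_j$. The Bianchi identity says $\sum c_{ij}\,t_i\wedge t_j=0$, which gives $c_{ij}=0$ for $i\ne j$. Hence $\mathfrak d$ is spanned by some of the $t_i$. These would be central rank two elements orthogonal to $a$, which (G3) excludes. So $\mathfrak d=0$. □

Genericity is needed. For $d\ge4$, let $R_1=\mathrm{id}$, and let $R_2-R_1$ be the orthogonal projection onto $\mathfrak{so}(3)$. Then all differences $X^{R_2}-X^{R_1}$ are tangent to the cosets $\mathrm{SO}(3)g$, and so $N(R_1,R_2)=\mathfrak{so}(3)^\perp\neq0$.

## 5 Position from transported frequencies

We now pass from one fiber to the whole manifold. A *word* $w=(v_1,\dots,v_n)$ of vectors in $\mathbb R^d$ defines the map $E_w=E_{v_n}\circ\dots\circ E_{v_1}$, which moves frames along broken geodesics.

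For $(u,b)\in GM\times\mathbb R^d$, let $\xi$ be the covector of $\mathrm OM$ at $u$ with $\xi(B_z)=\langle b,z\rangle$ and $\xi(x^*)=0$. Its image $\xi_w$ under $E_w$ has components
$$\xi_w(B_z)=\langle b_w,z\rangle,\qquad\xi_w(x^*)=\langle a_w,x\rangle .$$
We call $b_w=b_w(u,b)$ the *transported frequency*. The pair $(u,b)$ is *regular* if, for each $n\ge1$ and almost every $w\in(\mathbb R^d)^n$, the element $a_w$ is generic for $R_{E_wu}$.

**Lemma 5.1 (Almost every pair is regular).** *The regular pairs have full measure in $GM\times\mathbb R^d$.*

*Proof:* Fix $n$. The triples $(u,b,w)$ for which $a_w$ is not generic form a Borel set by Proposition 4.2. By Fubini's theorem it suffices to show that this set is null. Substitute $u'=E_wu$, which preserves the measure, and fix $u'$.

The non-generic elements for $R_{u'}$ lie in finitely many hyperplanes $x^\perp$ with $x\ne0$. We have $\langle a_w,x\rangle=\langle b,j(w)\rangle$, where $j(w)\in\mathbb R^d$ is the horizontal component of $dE_w^{-1}(x^*_{u'})$. It remains to show that $j(w)\ne0$ for almost every $w$.

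Fix $v_2,\dots,v_n$, and write $v_1=-tz$ with $|z|=1$. Then $j(w)$ is the horizontal component of $dE_{tz}(\eta)$ for a fixed non-zero tangent vector $\eta=B_{j_0}+x_0^*$. As a function of $t$, this is a Jacobi field in a parallel frame, with initial value $j_0$ and initial derivative $x_0z$. For almost every $z$ these do not both vanish, and then the zeros in $t$ are isolated. □

**Theorem 5.2 (Transported frequencies determine the framed universal cover).** *Let $(u_1,b)$ and $(u_2,b)$ be regular, and suppose that $b_w(u_1,b)=b_w(u_2,b)$ for all words $w$. Then any lift of $u_1$ is mapped to any lift of $u_2$ by an element of $\mathrm{Isom}_{G\widetilde M}$.*

*Proof:* Along a segment in direction $v$, equations (1) and (2) give $\frac d{dt}\langle a_t,x\rangle=-\langle b_t,xv\rangle$. Hence the two pairs also have the same $a_w$ for every $w$.

Append segments $t_1v_1,\dots,t_mv_m$ to $w$, and differentiate the transported frequency once in each $t_i$ at $0$. By (2), the two covectors $\xi_w$ take the same value on every iterated bracket $[B_{v_1},[\dots,[B_{v_m},B_z]]]$.

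We have $Y_{v\wedge z}=[B_v,B_z]$. By (1) and the Jacobi identity, each Lie polynomial in $x^*,Y_y$ is therefore a linear combination of these brackets and of the fields $x^*$, with coefficients independent of the metric. It follows that
$$a_w\in N(R_{E_wu_1},R_{E_wu_2}).$$
For almost every $w$, the element $a_w$ is generic for both tensors. Theorem 4.4 then gives $R_{E_wu_1}=R_{E_wu_2}$, and by continuity this holds for all $w$.

The Cartan–Ambrose–Hicks theorem [6] concerns two complete, connected, simply connected manifolds with chosen frames. If their curvature tensors agree in the parallel frames along all corresponding broken geodesics, then an isometry maps one chosen frame to the other. We apply it to the components of $\widetilde M$ that contain the two lifts.

The resulting isometry commutes with parallel transport and with the action of $G$, so it preserves the $G$-structure. If the two components differ, extend it by its inverse on the second one. Extend it by the identity on all remaining components. □

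## 6 Synthesis of kernel fields by shared kernels

Section 6.1 shows that differentiation multiplies the Fourier transform of a small kernel by a frequency. Section 6.2 realizes the required derivatives by linear networks. Section 6.3 combines both with Theorem 5.2. All arguments apply to either choice of $\widehat M$, which we omit from the norm.

### 6.1 Small kernels and their symbols

Let $\kappa(u,v,h)$ be a smooth matrix-valued function on $GM\times\mathbb R^d\times[0,h_0]$ with compact support. It need not be equivariant. For a feature field $f$, put
$$[\mathrm{Op}_h(\kappa)f](u)=\int\kappa(u,v,h)\,f(E_{hv}u)\,dv,\qquad\sigma_\kappa(u,b)=\int\kappa(u,v,0)\,e^{i\langle b,v\rangle}dv .$$
We call $\sigma_\kappa$ the *symbol*.

Let $\vartheta(u,v)$ be the Jacobian determinant of the exponential map, so that $\vartheta(u,0)=1$. For small $h$, the integral kernel of $\mathrm{Op}_h(\kappa)$ is
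$$q(u,E_{hv}u)=h^{-d}\,\kappa(u,v,h)\,/\,\vartheta(u,hv). \tag{5}$$
A change of variables and Plancherel's theorem yield
$$\lim_{h\to0}\,(2\pi h)^{d}\,\|\mathrm{Op}_h(\kappa)\|^2=\|\sigma_\kappa\|^2_{L^2(GM\times\mathbb R^d)} . \tag{6}$$

**Lemma 6.1 (Derivatives multiply symbols).** *Let $X$ be a smooth vector field on $GM$ with horizontal component $j(u)\in\mathbb R^d$. For small $h$, we have $-ihX\circ\mathrm{Op}_h(\kappa)=\mathrm{Op}_h(\kappa')$, where $\sigma_{\kappa'}(u,b)=\langle b,j(u)\rangle\,\sigma_\kappa(u,b)$.*

*Proof:* The map $(v,g)\mapsto(E_vu)g$ is a local diffeomorphism near $(0,e)$. For small $v$, we can thus write $dE_v(X_u)=\partial_{J}(E_vu)+A^*$. Here $\partial_J$ differentiates in $v$, the maps $J(u,v)\in\mathbb R^d$ and $A(u,v)\in\operatorname{Lie}(G)$ are smooth, and $J(u,0)=j(u)$.

Feature fields satisfy $A^*f=-d\rho_{\rm in}(A)f$. Integration by parts in $v$ gives
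$$i\kappa'=h\,X\kappa-\operatorname{div}_v\!\big(\kappa\,J(u,hv)\big)-h\,\kappa\,d\rho_{\rm in}\big(A(u,hv)\big).$$
At $h=0$ the right-hand side is $-\partial_{j(u)}\kappa$, whose Fourier transform is $i\langle b,j(u)\rangle\sigma_\kappa$. □

### 6.2 Words as linear networks

Let $k$ be a smooth, compactly supported radial function. Set $k_h(v)=h^{-d}k(v/h)\,\mathrm{id}$, with $h$ so small that its support lies in $\{|v|<r\}$. The operator
$$[\Pi F](u)=\int_G\rho_{\rm out}(g)F(ug)\,dg$$
is the orthogonal projection onto feature fields of type $\rho_{\rm out}$.

**Lemma 6.2 (Realization of words).** *Let $C\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$, and let $w$ be a word of $n\ge1$ segments, each shorter than $r$. The operator*
$$Q_wf=\Pi\big(C\,(k_h\star f)\circ E_w\big)$$
*and all its derivatives in $w$ are norm limits of linear networks of depth $n+1$.*

*Proof:* The integral kernel of $k_h\star$ is smooth and has bounded range. Hence $w\mapsto Q_w$ is smooth with respect to the norm.

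Choose a radial cutoff $\chi$, supported in $\{|v|<r\}$, that equals $1$ near all segments of $w$. Put $m(v)=\chi(v)\,(1,v,v^{\otimes2},\dots,v^{\otimes\ell})$. On any input type, the kernel $f\mapsto m(v)\otimes f$ is steerable. Applying $k_h\star$ and then $n$ such layers produces the feature field
$$F(u)=\int m(v_1')\otimes\dots\otimes m(v_n')\otimes(k_h\star f)(E_{w'}u)\,dw',$$
whose type we call $\rho'$.

For any linear map $\Lambda$ from the values of $F$ to $\mathbb R^{c_{\rm out}}$, we have $\Pi(\Lambda F)=\bar\Lambda F$ with $\bar\Lambda=\int_G\rho_{\rm out}(g)\Lambda\rho'(g)^{-1}dg$. This is an intertwiner, so it can be absorbed into the last kernel. Consequently, $\int\varphi(w')Q_{w'}\,dw'$ is a network of depth $n+1$ whenever $\varphi$ is a polynomial multiplied by $\prod_i\chi(v_i')$.

By the Weierstrass theorem, such functions uniformly approximate every bump function supported close to $w$. Shrinking the bump gives $Q_w$ in the limit. Its derivatives are limits of difference quotients. □

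### 6.3 Proof of Theorem 3.2

**Part 1, the symbol as a function of frequencies.** Enumerate the pairs $(w_l,z_l)$ consisting of a rational word, possibly empty, and a standard basis vector. Let $X_l=E_{w_l}^*B_{z_l}$, and let $j_l$ be its horizontal component. Then
$$\mu_l(u,b):=\langle b_{w_l},z_l\rangle=\langle b,j_l(u)\rangle .$$
Write $\mu=(\mu_1,\mu_2,\dots)$, and let $\sigma$ be the symbol of $\mathcal K$. By continuity, $\mu$ determines $b$ and all $b_w$. Theorem 5.2 and the invariance of $\mathcal K$ imply that $\sigma$ takes the same value at any two regular pairs with the same $\mu$.

By Lemma 5.1, there is an increasing sequence of compact sets of regular pairs whose union has full measure. On each of them, $\sigma$ factors continuously through $\mu$. Therefore $\sigma$ agrees almost everywhere with a Borel function of $\mu$.

**Part 1, polynomial approximation.** Polynomials in the $\mu_l$ are dense among the $\mu$-measurable functions in $L^2(e^{-|b|^2}du\,db)$. To see this, let $F$ be $\mu$-measurable and orthogonal to all of them. Since $|\mu_l|\le C_l|b|$, the image of the measure $Fe^{-|b|^2}du\,db$ under $(\mu_1,\dots,\mu_m)$ has an entire Fourier transform. Its Taylor series vanishes, so the conditional expectation of $F$ given $\mu_1,\dots,\mu_m$ is zero. Martingale convergence gives $F=0$.

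Apply this to the entries of $\sigma e^{|b|^2/2}$. For any $\delta>0$ we obtain a polynomial $p$ with complex matrix coefficients such that $\|\sigma-p(\mu)e^{-|b|^2/2}\|_{L^2}<\delta$.

Next choose a real, radial, smooth and compactly supported $k$ whose Fourier transform $\hat k$ is close to $e^{-|b|^2/2}$ in the Schwartz topology. Then also $\|\sigma-p(\mu)\hat k\|_{L^2}<\delta$.

Fix an order of the factors in each monomial, and let
$$P_h=p(-ihX_1,-ihX_2,\dots)\circ(k_h\star).$$
By Lemma 6.1, $P_h$ has the symbol $p(\mu)\hat k$. Equation (6) gives $\|\mathscr T_{\mathcal K,h}-P_h\|<\delta\,(2\pi h)^{-d/2}$ for small $h$. The operator $\mathscr T_{\mathcal K,h}$ is real and takes values in feature fields. The same bound therefore holds for $\Pi\operatorname{Re}P_h$.

**Part 1, realization.** The flow of $X_l$ is $E_{w_l}^{-1}\circ E_{tz_l}\circ E_{w_l}$, which is again given by a word. Hence $\Pi\operatorname{Re}P_h$ is a finite sum of operators $Q_w$ and their derivatives, where the words do not depend on $h$.

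Subdivide long segments and pad with zero segments, so that all these words have $n\ge1$ segments shorter than $r$. By Lemma 6.2, for each small $h$ there is a network $\mathcal N_h$ of depth $n+1$ with
$$\|\mathscr T_{\mathcal K,h}-\mathcal N_h\|<\delta\,(2\pi h)^{-d/2}.$$
If $\mathcal K\ne0$, choose $\delta<\varepsilon\|\sigma\|_{L^2}$ and apply (6) to $\mathscr T_{\mathcal K,h}$. The case $\mathcal K=0$ is trivial.

**Part 2.** Let $\mathcal K$ be supported in $\{|v|\le c\}$, and let $q_h$ be the integral kernel of $\mathcal N_h$ on $G\widehat M$. Networks commute with $\mathrm{Isom}_{G\widehat M}$, so the function
$$\nu_h(u,v)=h^d\,\vartheta(u,hv)\,q_h(u,E_{hv}u),\qquad|v|\le c,$$
is invariant under this group. By (5), for small $h$,
$$h^d\,\|\mathcal N_h-\mathscr T_{\mathcal K,h}\|^2\ \ge\ \int_{GM}\int_{|v|\le c}\frac{|\nu_h-\mathcal K|^2}{\vartheta(u,hv)}\,dv\,du .$$
By the assumption and (6), the left-hand side can be made arbitrarily small. Thus the lift of $\mathcal K$ is a local $L^2$ limit of invariant functions. Being continuous, it is invariant. □

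Depth is essential here. For a single convolution, $\nu_h$ does not depend on $u$, so only convolutional kernel fields arise as limits.

## 7 Spectra of *GM*-convolutions

In this section $G=\mathrm O(d)$. A steerable kernel then defines a convolution on every Riemannian $d$-manifold. Since $E_v$ preserves $du$, the adjoint of $K\star$ is the convolution with $K(-v)^\top$. We call a kernel *self-adjoint* if its input and output types agree and $K(v)=K(-v)^\top$.

**Theorem 7.1 (Convolutions hear the universal cover).** *Let $M_1,M_2$ be closed connected Riemannian manifolds of dimension $d\ge2$, and let $r>0$ be below both injectivity radii.*

1. *If the universal covers are not isometric, then for every $\delta>0$ there is a linear network $\mathcal N$ from scalar fields to scalar fields with $\|\mathcal N\|_{M_2}<\delta\|\mathcal N\|_{M_1}$.*
2. *Suppose that, for every self-adjoint steerable kernel supported in $\{|v|<r\}$, the convolutions on $M_1$ and $M_2$ have the same non-zero eigenvalues with multiplicities. Then the universal covers are isometric. In particular, $M_1$ and $M_2$ are isometric if both are simply connected.*

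*Proof:* Let $M=M_1\sqcup M_2$. Define a scalar kernel field that equals a fixed non-zero radial kernel on $M_1$ and vanishes on $M_2$. If the universal covers are not isometric, this field is $\mathrm{Isom}_{G\widetilde M}$-invariant. Theorem 3.2 provides a network of depth at least two with $\|\mathcal N\|_{M_2}\le\frac{\varepsilon}{1-\varepsilon}\|\mathcal N\|_{M_1}$ and $\|\mathcal N\|_{M_1}>0$. This proves the first claim.

For the second claim, write $\mathcal N^*\mathcal N=A_n\cdots A_1$ as a product of $n\ge4$ convolutions. On the direct sum of their $n$ input types, regard $A_i$ as the block from summand $i$ to summand $i+1$, with indices modulo $n$. Then
$$A(t)=\sum_it_i(A_i+A_i^*)$$
is a single convolution with a self-adjoint kernel, for every $t\in\mathbb R^n$. By assumption, the polynomial $\operatorname{tr}A(t)^n$ is the same on both manifolds.

Its coefficient of $t_1\cdots t_n$ comes from the $2n$ walks once around the cycle of summands. It equals $2n\operatorname{tr}(\mathcal N^*\mathcal N)=2n\|\mathcal N\|^2$. Hence $\|\mathcal N\|_{M_1}=\|\mathcal N\|_{M_2}$ for every network of depth at least two. By the first part, the universal covers are isometric. □

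The passage to universal covers cannot be avoided. Sunada's non-isometric pairs [9] are quotients of one closed manifold by almost conjugate subgroups of a finite isometry group. Convolutions commute with that group, so Sunada's argument shows that they have the same spectra on both quotients.

# Part III: Related work

## 8 Relation to the literature

**Linear equivariant layers.** Kondor and Trivedi [2], Cohen, Geiger and Weiler [3] and Bekkers [4] characterize equivariant linear maps on homogeneous spaces as convolutions. The closest earlier work is [1]. It describes invariant kernel fields for non-transitive isometry groups and identifies them with convolutions in the transitive case. A groupoid formulation for bounded domains is developed in [21]. We know of no earlier result that recovers general invariant kernel fields from shared kernels on non-homogeneous manifolds.

**Universality.** Universal approximation theorems for equivariant networks, such as [19], rely on nonlinearities. Our networks are linear, and all of their position dependence comes from parallel transport. The differential operators of Section 2 are manifold versions of the steerable operators of Jenner and Weiler [20].

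**Spectral geometry.** Schueth [10] and Gordon [11] constructed isospectral, non-isometric metrics on simply connected manifolds. Pesce and Lauret [12] studied the spectra of natural operators within the class of space forms, where the universal cover is fixed in advance. Connes [13] obtained a complete invariant by supplementing the spectrum with the position of the algebra of multiplication operators. In Theorem 7.1, no position dependent multiplication operators are given, not even those by curvature components.

**Methods.** Comparing two manifolds along the same words is known in control theory as rolling [14]. The transport of $(b,a)$ is dual to Kostant's transport of Killing data [15] and has the form of the Mathisson–Papapetrou equations. The product $T$ polarizes the Euler–Arnold equation of a rigid body [16]. Section 6.1 is an elementary instance of the semiclassical symbol calculus [17]. The new steps are Proposition 4.2 and the rigidity theorems derived from it.

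# Conclusion

**Summary.** Without transitive symmetries, equivariance does not imply weight sharing. For small kernels and in mean square, however, a deep linear network with shared weights recovers every kernel field that respects the symmetries of the universal cover. This holds on every closed manifold of dimension at least two with Levi-Civita transport, because transported frequencies locate a frame as precisely as those symmetries allow.

**Outlook.** The proof gives no bounds on depth, hidden field types or the size of the weights, and it says nothing about training. If $M$ is not simply connected and the error is measured on $M$ itself, Theorem 3.2 leaves a gap between its sufficient and its necessary condition. Connections with torsion are not covered, since we use the symmetry of $R$ throughout.

# Appendix

## A Generic elements: proof of Proposition 4.2

Submodules and subquotients refer to the $\mathfrak k$-module $V$. We write $\tau_y=\tau(y,\cdot)$ for $\tau\in\mathcal P$. The identity
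$$[k,\tau_y]=(k\cdot\tau)_y+\tau_{ky}$$
shows that all $\tau_y$ lie in $\mathfrak k$. In particular, the products in $\mathcal P$ descend to quotient modules. The identity also shows that the $\tau_y$, with $y$ ranging over a submodule, span an ideal. By (3),
$$V_0:=\mathfrak h^\perp=\operatorname{span}T(V,V)=\mathfrak kV.$$

### A.1 Preliminaries

**Lemma A.1.**

1. *Every element of $\mathfrak k$ is traceless on every subquotient of $V$.*
2. *$\mathfrak kV_0=V_0$.*
3. *If $W'\subseteq W$ are submodules with $T(W,W)\subseteq W'$, then each $T_y$ is skew-symmetric on $W/W'$ for the quotient inner product.*

*Proof:* Polarizing $\langle T(z,z),z\rangle=0$ gives
$$2\langle T_yz,z\rangle=-\langle T(z,z),y\rangle. \tag{7}$$

(1) Let $(z_i)$ be an orthonormal basis of a submodule $W$, and put $m_W=\sum_iT(z_i,z_i)\in W$. By (7), $\operatorname{tr}_WT_y=-\frac12\langle m_W,y\rangle$. An eigenbasis of $R$ shows that $m_V=0$. For $y\in W$, the map $T_y$ has its image in $W$, so $\operatorname{tr}_WT_y=\operatorname{tr}_VT_y=0$. Taking $y=m_W$ gives $m_W=0$. Thus all generators of $\mathfrak k$ are traceless on $W$, and the claim follows.

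(2) For $y\in\mathfrak h$ we have $T(y,y)=-2R[y,y]=0$. Hence $T(\mathfrak h,\mathfrak h)=0$, and $V_0=\operatorname{span}T(V,V_0)$.

(3) For $y\in W$, the map $T_y$ vanishes on $W/W'$. For $y\perp W$, it is skew-symmetric on $W$ by (7). □

For a complex linear Lie algebra $\mathfrak s\subseteq\mathfrak{gl}(U)$, the *prolongation* $\mathfrak s^{(1)}$ is the space of symmetric products $\tau$ on $U$ with $\tau_y\in\mathfrak s$ for all $y$. We use the following part of the classification by Cartan and by Kobayashi and Nagano [7]; see also [8, Theorem 1.1].

**Theorem A.2 (Cartan, Kobayashi–Nagano).** *If $\mathfrak s\subseteq\mathfrak{sl}(U)$ is irreducible and $\mathfrak s^{(1)}\ne0$, then $\mathfrak s=\mathfrak{sl}(U)$ or $\mathfrak s=\mathfrak{sp}(U,\omega)$.*

All other algebras in that classification contain the scalars. Let $n=\dim U\ge2$. In the first case, $\mathfrak s^{(1)}$ is the traceless part of $\mathrm{Sym}^2U^*\otimes U$, of dimension $n(n-1)(n+2)/2$. In the second case it is $\mathrm{Sym}^3U^*$, of dimension $n(n+1)(n+2)/6$. Both modules are irreducible and have dimension greater than $n^2-1$.

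### A.2 Conditions (G2) and (G3)

Let $S$ be an irreducible subquotient, and let $\mathfrak k_S$ be the image of $\mathfrak k$ in $\mathfrak{gl}(S)$. This algebra is reductive. By Schur's lemma and Lemma A.1(1), its center has dimension at most one. It therefore has finitely many ideals.

For each proper ideal, the elements $a$ with $T_a|_S$ in that ideal form a proper subspace, because the $T_y$ generate $\mathfrak k$. There are finitely many $S$ up to isomorphism. Outside finitely many proper subspaces we thus have:

$$T_a|_S\text{ generates }\mathfrak k_S\text{ as an ideal, for every irreducible subquotient }S. \tag{8}$$

This implies (G2).

The compact algebra $\mathfrak h$ has finitely many simple ideals. In a suitable basis, its center lies in the span of the $e_{2i-1}\wedge e_{2i}$, which contains only finitely many lines of rank two elements. So (G3) also excludes only finitely many proper subspaces.

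### A.3 Condition (G1)

Fix a composition series $0=V^0\subset\dots\subset V^m=V_0$, and let $N'$ be a $\mathcal P$-closed subspace containing $a$. We show by descending induction on $j$ that $V_0\subseteq N'+V^j$. This is trivial for $j=m$, and for $j=0$ it is (G1).

For the induction step, pass to $\bar V=V/V^{j-1}$. Let $N$ and $\bar V_0$ be the images of $N'$ and $V_0$, and let $S=V^j/V^{j-1}$. We keep the names $a$, $\mathfrak k$ and $\mathcal P$ for the induced objects. We know that $\bar V_0\subseteq N+S$, and we must show that $S\subseteq N$.

The space $W=N+S$ contains $\mathfrak k\bar V$, so it is a submodule. The maps $\tau_y$ with $y\in W$ span an ideal $\mathfrak j$ that contains $T_a$. By (8), $\mathfrak j$ and $\mathfrak k$ have the same image on each irreducible subquotient of $\bar V$. There are three cases.

**Case 1: $\mathfrak kS=0$.** All products with a factor in $S$ vanish. Hence the submodule $\mathfrak jW\subseteq\bar V_0$ is spanned by products of elements of $N$, and it lies in $N$.

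If $\bar V_0/\mathfrak jW$ were non-zero, it would have an irreducible quotient annihilated by $\mathfrak j$, and thus by $\mathfrak k$. This contradicts Lemma A.1(2). Therefore $S\subseteq\bar V_0=\mathfrak jW\subseteq N$.

**Case 2: $\mathfrak kS\ne0$ and $T(S,S)=0$.** Then $\tau(S,S)=0$ for all $\tau\in\mathcal P$. The image of $\mathfrak j$ on $S$ is thus spanned by the $\tau_y$ with $y\in N$, and these preserve $N\cap S$. So $N\cap S$ is either $S$ or $0$.

Suppose that it is $0$. For $s\in S$, the element
$$(T_s\cdot T)(a,a)=T_{T(a,a)}s-2\,T_a^2s$$
lies in $N$ by the left-hand side and in $S$ by the right-hand side. Hence $2T_a^2=T_{T(a,a)}$ on $S$.

Lemma A.1(1) gives $\operatorname{tr}_ST_a^2=0$. By Lemma A.1(3), $T_a$ is skew-symmetric on $S$, so it vanishes there. This contradicts (8).

**Case 3: $T(S,S)\ne0$.** The complexification $S_{\mathbb C}$ is irreducible, or it is a direct sum of two conjugate irreducible submodules. In the latter case, products between the two summands lie in both and thus vanish. Either way, there is an irreducible $U\subseteq S_{\mathbb C}$ with $T(U,U)\ne0$ and $S_{\mathbb C}=U+\overline U$.

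The maps $\tau_y$ with $y\in U$ span an ideal $\mathfrak n$ of $\mathfrak k_{\mathbb C}$. Its elements map $\bar V_{\mathbb C}$ into $U$. They are traceless on $\bar V_{\mathbb C}$ by Lemma A.1(1), and therefore traceless on $U$.

The image of $\mathfrak k_{\mathbb C}$ in $\mathfrak{gl}(U)$ is the sum of an irreducible semisimple algebra $\mathfrak s$ and possibly the scalars. It follows that $\mathcal P_{\mathbb C}$ restricts on $U$ to a non-zero submodule of $\mathfrak s^{(1)}$. By Theorem A.2, $\mathfrak s$ is simple and $\mathfrak s^{(1)}$ is irreducible. Both restriction maps $\mathfrak n\to\mathfrak s$ and $\mathcal P_{\mathbb C}\to\mathfrak s^{(1)}$ are therefore surjective.

By Levi's theorem, we may regard $\mathfrak s$ as a subalgebra of $\mathfrak n$. Complete reducibility then gives $\bar V_{\mathbb C}=U\oplus U'$ with $\mathfrak sU'=0$. Since $\tau(U,\bar V_{\mathbb C})\subseteq U$ for all $\tau$, we have an inclusion of $\mathfrak s$-modules
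$$\mathcal P_{\mathbb C}\subseteq\operatorname{Hom}(\mathrm{Sym}^2U,U)\ \oplus\ \operatorname{Hom}(U\otimes U',U)\ \oplus\ \operatorname{Hom}(\mathrm{Sym}^2U',\bar V_{\mathbb C}).$$
The irreducible constituents of the last two summands have dimension at most $n^2-1$, where $n=\dim U$. A copy of $\mathfrak s^{(1)}$ in $\mathcal P_{\mathbb C}$ must therefore lie in the first summand. So $\mathcal P_{\mathbb C}$ contains every element of $\mathfrak s^{(1)}$, extended by zero on $U'$.

The choice of $U'$ does not depend on $a$ or $N$. We exclude the proper subspace of those $a\in V$ whose image lies in $U'$. Then $a$ has a non-zero component $s\in U$.

The prolongation contains the products $(y,y')\mapsto\lambda(y)\lambda(y')z$. Here $\lambda$ is any linear form with $\lambda(z)=0$ in the case of $\mathfrak{sl}(U)$, and $\lambda=\omega(z,\cdot)$ in the case of $\mathfrak{sp}(U,\omega)$. Their values $\lambda(s)^2z$ at $(a,a)$ span $U$. Hence $U\subseteq N_{\mathbb C}$, and conjugation gives $S\subseteq N$.

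This completes the induction. Each of its steps excludes at most one further proper subspace.

### A.4 Semialgebraicity

The spaces $\mathfrak k$ and $\mathcal P$ are generated in a number of steps that is bounded in terms of $d$. They are thus spanned by finitely many fixed polynomials in $R$. Conditions (G1) to (G3) quantify only over elements and subspaces of fixed finite-dimensional spaces. By the Tarski–Seidenberg theorem, they define a semialgebraic set. □
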